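# Vertex hunting with residuals: a blessing of dimensionality

Claude

*Autonomous unpublished manuscript*

**Abstract.** We observe $n$ noisy points of a $K$-vertex simplex in $\mathbb R^d$, at least $m$ of them coming from each vertex. The pseudo-point successive projection algorithm projects the data to the hyperplane of the simplex and discards the residuals. We ask what these residuals are worth when the noise is rotation invariant with finite variance, but its law is unknown. In three regimes of $m$, we find the minimax error up to constants, uniformly in $d$. The error *decreases* with the ambient dimension. For $m=1$ it falls from a power of $n$ to $\sqrt{\log n}$, and for $m\asymp n$ it falls from $1/\log n$ to $(\log n)^{-3/2}$, in units of the noise level. Gaussian noise is least favorable, up to constants, exactly when $d\gtrsim\log n$. We attain the rates by building pseudo-points from both projections and residuals. With few pure points, discarding the residuals forces a polynomially large error in every dimension.

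## 1 Introduction

Let $S\subset\mathbb R^d$ be a simplex with vertices $v_1,\dots,v_K$, and let $r_1,\dots,r_n\in S$ be nonrandom. The data are
$$X_i=r_i+\epsilon_i,\qquad \epsilon_i\overset{iid}{\sim}F. \tag{1}$$
A point $r_i$ is *pure* if it is a vertex. Vertex hunting asks for the vertices, given that each has at least $m$ pure points. It is a basic step in hyperspectral unmixing, topic modeling and network membership estimation.

Jin, Ke, Moryoussef, Tang and Wang (2024) study the case $F=N(0,\sigma^2I_d)$. Their bound for the successive projection algorithm (SPA) has order $\sigma\sqrt{\max\{d,\log n\}}$. Their pseudo-point algorithm (pp-SPA) removes the growth in $d$ by first projecting to the $(K-1)$-dimensional hyperplane of the simplex. In this analysis, the other $d-K+1$ coordinates are only a nuisance.

For Gaussian noise, the residuals from the true hyperplane are independent of the projections. Among rotation-invariant laws, only Gaussian laws have this property. So we keep the symmetry and the variance, and drop the rest:
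$$\mathcal F(\sigma)=\{F:\ F\text{ is invariant under orthogonal maps},\ \mathbb E\|\epsilon\|^2\le d\sigma^2\}.$$
This class contains Student noise, Gaussian noise with a random scale at each point, and noise on a sphere. *Over this class, does the ambient dimension hurt or help, and by how much?*

**Our contributions.** It helps. Write $d_*=\min\{d,\log n\}$ and fix any $\gamma\in(0,1/10)$. We show that the minimax error has order $\sigma\rho_n$, where
$$\rho_n=\begin{cases}\sqrt{d_*}\;n^{1/(d-K+3)}, & m=1,\\[1mm] \sqrt{d_*}\,\big(n\log n/m^2\big)^{1/(d+1)}, & n^\gamma\le m\le n^{1/2-\gamma},\\[1mm] \dfrac{\log^2(n/m)}{\sqrt{d_*}\,\log n}, & n^{1/2+\gamma}\le m\le n/(2K).\end{cases} \tag{2}$$
Our algorithm does not know $F$, and our lower bounds hold even if $F$ is known. Once $d\gtrsim\log n$, every law in $\mathcal F(\sigma)$ allows the optimal Gaussian rate, for every $m$.

**Related literature.** The closest result is by Carpentier, Delattre, Roquain and Verzelen (2021). They find the rate $\sigma\log^2(n/m)/\log^{3/2}n$ for the smallest of $n$ Gaussian means on a line, when $m\le n/2$ of the means attain it. Our lower bound for large $m$ follows their use of Chebyshev polynomials and moment matching. Bhattacharyya and Kannan (2020) allow general noise and obtain an error of order $\sqrt{n/m}$ times its normalized spectral norm. Brunel, Klusowski and Yang (2021) estimate a convex support under known noise. Gassiat, Le Corff and Lehéricy (2022) and Capitao-Miniconi, Gassiat and Lehéricy (2023) allow unknown noise with independent blocks of coordinates, which excludes the non-Gaussian members of $\mathcal F(\sigma)$. We know of no earlier result on the dependence on $d$ in (2).

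Several tools are borrowed. Residuals give robustness to an unknown radial law in shrinkage estimation (Cellier, Fourdrinier and Robert, 1989). Unbiased estimation of analytic functions of a noisy mean appears in Stefanski (1989). Our wave kernel is a complex-source beam (Deschamps, 1971), and on the hyperplane it is of Kaiser–Bessel type (Lewitt, 1990). Lemma 1 is a quantitative relative of Schoenberg's (1938) theorem. The lower bounds for small $m$ use the second moment method, as in Ingster (1997).

## 2 A vertex hunting algorithm that keeps the residuals

Put $p=K-1$ and $q=d-p$. Given a $p$-dimensional subspace $H$, write $x=x^H+x^\perp$. Let $\Omega_N(x)=\mathbb E\cos(x\omega_1)$, with $\omega$ uniform on the unit sphere of $\mathbb R^N$. The characteristic function of $F$ is $\phi(\|t\|)$, where $\phi(t)=\mathbb E\,\Omega_d(t\|\epsilon\|)$.

The algorithm estimates a subspace $\hat H$ and splits $X_i-\bar X=Y_i+W_i$, with $Y_i\in\hat H$ and $W_i\perp\hat H$. It then forms pseudo-points by one of three rules. In these rules, $H$ stands for $\hat H$.

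**Pruning.** A large error is unlikely to be nearly parallel to the hyperplane. So keep $Y_j$ if
$$\|Y_j\|\le3\quad\text{and}\quad\|W_j\|\le20\sigma\sqrt{Kd}.$$

**Signed count.** Outliers from distant sources form a slowly varying background. A kernel that changes sign in the residual directions can cancel it. Lemma 4 constructs such a kernel $\psi$, together with a positive weight $w$. Let $\tau=C_1^d\log n/m$ for a large constant $C_1$. Keep $Y_j$ if $\|X_j-\bar X\|\le3$ and
$$Q_j:=\sum_{i\ne j}(\psi+\tau w)\Big(\frac{Y_i+W_i-Y_j}{\sigma}\Big)\ge\frac m2 .$$

**Wave rule.** Let $\kappa=\gamma/16$ and $e^\Lambda=n^{1/2-4\kappa}d^{-3/2}$. Let $(\omega',\omega_K)$ and $\theta$ be independent and uniform on the unit spheres of $H\times\mathbb R$ and $H^\perp$. Define
$$h_T(x)=\mathbb E\big[e^{\Lambda\omega_K}\cos\langle T(\omega'+\omega_K\theta),x\rangle\big].$$
The residual direction $\theta$ lets every frequency have the same length $T$. Hence
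$$\mathbb E\,h_T(x+\epsilon)=\phi(T)\,h_T(x). \tag{3}$$
This is the mean value property of the Helmholtz equation. It reduces the unknown law to a single number, which we estimate by $\hat\phi(T)=n^{-1}\sum_i\Omega_q(T\|W_i\|)$.

Let $\mathcal T=\{2^j/\sigma: j=0,1,\dots,\ 2^j\le n^\kappa\}$. Take the largest $T\in\mathcal T$ with $|\hat\phi(T)|\ge n^{-\kappa}$, and set
$$Q(y)=\frac1{n\hat\phi(T)}\sum_{i=1}^nh_T(Y_i+W_i-y).$$
Evaluate $Q$ on a $1/(T\Lambda)$-net of the ball of radius 3 in $H$. Take the convex hull of the net points with $Q\ge2$, and move each facet inward by $\Delta=\Lambda/T$. The vertices of the resulting polytope are the pseudo-points.

> **Algorithm 1: residual SPA (res-SPA).**
>
> **Input:** $X_1,\dots,X_n$, $K$, $m$, $\sigma$.
>
> **Step 1 (Split).** Let $Z_i$ be the point nearest to $X_i-\bar X$ in the ball of radius $R=2+2\sigma\sqrt d$. Let $\hat H$ be spanned by the top $p$ eigenvectors of $\sum_iZ_iZ_i'$. Compute $Y_i$ and $W_i$.
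>
> **Step 2 (Denoise).** Form a set $\mathcal Y$ of pseudo-points by one of the three rules.
>
> **Step 3 (VH).** Run SPA on $\{(y,1):y\in\mathcal Y\}$. That is, $K$ times, select the longest vector and project all vectors onto its orthogonal complement.
>
> **Output:** $\bar X+y$ for the $K$ selected pseudo-points $y$. If a step is undefined, the output is arbitrary.

**Remark 1.** The input $\sigma$ need only be an upper bound on the noise level. Only the signed count uses $m$. For fixed $K$, the number of kernel evaluations is polynomial in $n$ and $1/\sigma$.

**Remark 2.** Barbarino and Gillis (2024) give a counterexample to the SPA bound of Jin et al. that uses the $(K-1)$th singular value. We do not use that bound. The standard lifting in Step 3 lets us apply the theorem of Gillis and Vavasis (2014) instead.

## 3 The bound for res-SPA and its optimality

Table 1 summarizes the results.

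**Table 1.** Order of the minimax error, divided by $\sigma$.

| Pure points | $\mathcal F(\sigma)$, $d\le\log n$ | $\mathcal F(\sigma)$, $d\ge\log n$ | Gaussian, any $d$ |
|---|---|---|---|
| $m=1$ | $\sqrt d\,n^{1/(d-K+3)}$ | $\sqrt{\log n}$ | $\sqrt{\log n}$ |
| $m=n^{1-c_0}$, $\frac12<c_0<1$ | $\sqrt d\,(n^{2c_0-1}\log n)^{1/(d+1)}$ | $\sqrt{\log n}$ | $\sqrt{\log n}$ |
| $m=n^{1-c_0}$, $0<c_0<\frac12$ | $\log n/\sqrt d$ | $\sqrt{\log n}$ | $\sqrt{\log n}$ |
| $m\asymp n$ | $1/(\sqrt d\log n)$ | $(\log n)^{-3/2}$ | $(\log n)^{-3/2}$ |

The dimension helps in two ways.

- *The tail effect.* Below $m=\sqrt n$, the hardest noise hides the pure points in a thin shell of outliers. As $d$ grows, less of the shell lies near the hyperplane.
- *The frequency effect.* Above $m=\sqrt n$ and for $d\le\log n$, the hardest noise has a compactly supported characteristic function. Rotation invariance forces this support to have radius at least $c\sqrt d/\sigma$.

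### 3.1 Regularity conditions and preliminary results

Fix $K\ge3$ and $0<\lambda_0\le1/(12K)$. For $1\le m\le n/(2K)$, let $\Theta(m)$ contain the configurations with at least $m$ pure points at each vertex and
$$\max_k\|v_k\|\le1,\qquad \lambda_{K-1}\Big(\frac1n\sum_i(r_i-\bar r)(r_i-\bar r)'\Big)\ge\lambda_0 .$$
Throughout, $n\to\infty$ and
$$K\le d\le n^{1/4},\qquad \sigma\log n/\sqrt{d_*}\to0. \tag{4}$$
For $d\ge\log n$, the second condition is $\sigma\sqrt{\log n}\to0$, as in Jin et al. Constants $c,C$ depend only on $(K,\lambda_0,\gamma)$ and may change from line to line. In particular, they do not depend on $d$.

The next four lemmas are proved in Appendix A. In analyzing the algorithm, we translate so that $\bar r=0$. Then $S$ spans a $p$-dimensional subspace $H$, and $\|v_k\|\le2$.

**Lemma 1.** (a) For $N\ge3$, we have $\Omega_N(x)\ge e^{-x^2/N}$ on $[0,N/4]$, and $|\Omega_N(x)|\le2e^{-N/32}$ for $x\ge N/4$.

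(b) For $F\in\mathcal F(\sigma)$ and $0\le\sigma t\le\sqrt d/16$, we have $\phi(t)\ge\frac12e^{-4\sigma^2t^2}$.

**Lemma 2.** Let $\eta=Cd/\sqrt n$ with $C$ large. With probability at least $0.99$, we have $\|\bar X\|\le\sigma\eta$, and some orthogonal matrix $O$ satisfies $O\hat H=H$ and $\|O-I\|\le\sigma\eta$. Consequently, $\tilde X_i=O(X_i-\bar X)$ satisfies
$$\|\tilde X_i-X_i\|\le\sigma\eta(1+\|X_i\|)\quad\text{for all }i. \tag{5}$$

We measure a finite set $\mathcal Y\subset H$ by a version of the quantity $\beta_{\rm new}$ of Jin et al.:
$$\beta(\mathcal Y)=\max\Big\{\max_{y\in\mathcal Y}{\rm dist}(y,S),\ \max_k{\rm dist}(v_k,\mathcal Y)\Big\}.$$

**Lemma 3.** The barycentric coordinates of $S$ are $C$-Lipschitz on $H$. If $\beta(\mathcal Y)\le c$, Step 3 selects points within $C\beta(\mathcal Y)$ of the $K$ vertices.

**Lemma 4.** There are a scale $b\in[2\sqrt d,C\sqrt d]$ and a function $\psi$ of $(\|x^H\|,\|x^\perp\|)$, not depending on $F$, with the following properties. Put $a=(d+1)/\gamma$, $w_s(x)=(1+\|x\|/b)^{-s}$ and $w=w_{d+1}$. Then $|\psi|+\|\nabla\psi\|\le C^dw_a$. Moreover, for all $F\in\mathcal F(1)$ and $z\in H$,
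$$1\{\|z\|\le b\}\le\mathbb E\psi(z+\epsilon)\le C^dw_a(z),\qquad \mathbb Ew(z+\epsilon)\le2(2b/\|z\|)^{d+1}.$$

### 3.2 Main theorems

The *error* of an estimator is $\max_k\|\hat v_k-v_k\|$, minimized over relabelings. Let $T_F$ be the largest $T\in\mathcal T$ with $|\phi(T)|\ge2n^{-\kappa}$. Lemma 1(b) and the bound $\phi(1/\sigma)\ge1/2$ give
$$T_F\ge c\sqrt{d_*}/\sigma. \tag{6}$$

**Theorem 1.** Assume (4). Uniformly over $\Theta(m)$ and $\mathcal F(\sigma)$, for large $n$, the error of res-SPA satisfies each bound below with probability at least $0.9$, provided the bound tends to zero.

(a) With pruning, it is at most $C\sigma\sqrt{d_*}\,n^{1/(d-K+3)}$, for every $m\ge1$.

(b) With the signed count, it is at most $C\sigma\sqrt d\,(n\log n/m^2)^{1/(d+1)}$, if $n^\gamma\le m\le n^{1/2-\gamma}$ and $d\le c_1\log n$ for a small constant $c_1$.

(c) With the wave rule, it is at most $C\log^2(n/m)/(T_F\log n)$, if $m\ge d^{3/2}n^{1/2+\gamma/2}$.

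Let $\mathcal R$ be the infimum of all $x$ such that some estimator has error at most $x$ with probability at least $3/4$, uniformly over $\Theta(m)$ and $\mathcal F(\sigma)$. Let $\mathcal R^G$ be the same quantity when $F=N(0,\sigma^2I_d)$ is known.

**Theorem 2.** Assume (4) and $\sigma\rho_n\to0$. In each regime of (2), $\mathcal R\asymp\sigma\rho_n$, and res-SPA attains this order.

**Corollary 1.** Assume (4). For all $1\le m\le n/(2K)$,
$$\mathcal R^G\asymp\sigma\frac{\log^2(n/m)}{\log^{3/2}n}.$$
If $d\gtrsim\log n$, then $\mathcal R\asymp\mathcal R^G$. If $d=o(\log n)$, then $\mathcal R/\mathcal R^G\to\infty$.

The next result shows that the gain requires the residuals.

**Theorem 3.** Let $m\le n^{1/2-\gamma}$ and $\sigma(n/m^2)^{1/(K+1)}\to0$. Suppose an estimator is given the true hyperplane but sees only the projections of the data onto it. For every $d\ge K$, there are a configuration in $\Theta(m)$ and a law in $\mathcal F(\sigma)$ under which its error exceeds $c\sigma(n/m^2)^{1/(K+1)}$ with probability more than $1/4$.

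**Remark 3.** The wave rule also adapts to easier laws. In the range of Theorem 1(c), its error is $O(\sigma\log^2(n/m)/\log^{3/2}n)$ for Gaussian noise. It is $O(\sigma\log^2(n/m)/\log^2n)$ for Student noise with a fixed number $\nu>2$ of degrees of freedom. Both orders are optimal for the given law (Appendix C.3). For Gaussian noise and $m\asymp n$, this gives $\sigma(\log n)^{-3/2}$, compared with the bound $\sigma\sqrt{\log\log n}$ stated for pp-SPA.

## 4 Discussion

Under rotation invariance, about $\log n$ ambient coordinates are as useful for vertex hunting as the assumption of Gaussian noise.

Some questions remain open. For $d\ll\log n$, we do not determine the rate in the windows $1<m=n^{o(1)}$ and $m=n^{1/2+o(1)}$, beyond what monotonicity in $m$ gives. Our constants are not sharp, and those of the signed count are large. We have not tested the algorithms numerically. It would also be useful to know how much departure from rotation invariance they tolerate.

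## A Proof of the preliminary lemmas

### A.1 Proof of Lemma 1

We use standard facts about Bessel functions (Watson, 1944). With $\nu=N/2-1$ and $j_l$ the positive zeros of $J_\nu$,
$$\Omega_N(x)=\Gamma(\nu+1)(2/x)^\nu J_\nu(x)=\prod_{l\ge1}(1-x^2/j_l^2),\qquad \sum_lj_l^{-2}=\frac1{2N}.$$
Also $j_1>\nu$, $|J_\nu|\le1$, $\Omega_N'=-(x/N)\Omega_{N+2}$, and $\Omega_N''+(N-1)\Omega_N'/x+\Omega_N=0$.

It follows that $j_1\ge\max\{N/2-1,\sqrt{2N}\}\ge0.4N$. Since $e^{-2u}\le1-u\le e^{-u}$ on $[0,1/2]$,
$$e^{-x^2/N}\le\Omega_N(x)\le e^{-x^2/(2N)}\qquad(0\le x\le N/4).$$
Applying this to $N$ and $N+2$ gives $\Omega_N^2+\Omega_N'^2\le2e^{-N/16}$ at $x=N/4$. By the differential equation, this sum is nonincreasing. This proves (a).

For (b), take $\sigma=1$. If $d\le256$, then $t\le1$ and $\phi(t)\ge1-t^2/2\ge1/2$. If $d>256$, part (a) and $\mathbb P(\|\epsilon\|\le2\sqrt d)\ge3/4$ give
$$\phi(t)\ge\tfrac34e^{-4t^2}-\tfrac12e^{-d/32}.$$
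The claim follows because $4t^2\le d/64$. ∎

### A.2 Proof of Lemma 2

Let $\hat\Sigma=n^{-1}\sum_iZ_iZ_i'$. Define $\Sigma_0$ in the same way with $X_i$ in place of $X_i-\bar X$, and let $\Sigma=\mathbb E\Sigma_0$.

By reflection in $H$, the matrix $\Sigma$ is block diagonal on $H\oplus H^\perp$. Its $H^\perp$ block is at most $\sigma^2I$. No clipping occurs on the symmetric event $\|\epsilon_i\|\le2\sigma\sqrt d$, so its $H$ block is at least $\frac34\lambda_0I$.

Let $P$ be the projection onto $H^\perp$. Clipping is 1-Lipschitz, so $\|\hat\Sigma-\Sigma_0\|\le2R\|\bar X\|$. Independence gives
$$\mathbb E\|\bar X\|^2\le\frac{d\sigma^2}n,\qquad \mathbb E\|\Sigma_0-\Sigma\|_F^2\le\frac{R^4}n,\qquad \mathbb E\|P(\Sigma_0-\Sigma)\|_F^2\le\frac{R^2d\sigma^2}n .$$
Here $R\le4\sqrt d$. So with probability at least $0.99$, we have $\|\hat\Sigma-\Sigma\|=o(1)$, and both $\|\bar X\|$ and $\|P(\hat\Sigma-\Sigma)\|$ are at most $C\sigma d/\sqrt n$.

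Write $\hat\Sigma U=UD$ for the top $p$ eigenpairs. Then $D\succeq\lambda_0I/2$ and
$$PUD=P\Sigma PU+P(\hat\Sigma-\Sigma)U.$$
Hence $(\lambda_0/2-\sigma^2)\|PU\|\le C\sigma d/\sqrt n$. Rotating $\hat H$ onto $H$ through the principal angles gives $O$ with $\|O-I\|\le\sqrt2\|PU\|$. ∎

### A.3 Proof of Lemma 3

Let $V_+$ have columns $(v_k,1)$. For a unit vector $(u,t)\in H\times\mathbb R$,
$$\max_k(\langle u,v_k\rangle+t)^2\ge\frac1n\sum_i(\langle u,r_i\rangle+t)^2\ge\lambda_0\|u\|^2+t^2\ge\lambda_0 .$$
So the smallest singular value $s$ of $V_+$ is at least $\sqrt{\lambda_0}$. This proves the first claim.

Gillis and Vavasis (2014, Theorem 3) prove the following. Suppose each input is within $\beta$ of a convex combination of the columns, and each column occurs as one of these combinations. Let $g=1+80\max_k\|(v_k,1)\|^2/s^2$. If $g\beta<s\min\{1/(2\sqrt{K-1}),1/4\}$, then SPA recovers the columns with error at most $g\beta$. Here $g\le C$, which proves the second claim. ∎

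### A.4 Proof of Lemma 4

Let $B\ge2048$ be an odd integer, to be fixed below. Put $N=Bd$, $\ell=(N-d)/2$ and $b=B\sqrt N$. Let $t\in\mathbb R^d$ have density proportional to $\|t^\perp\|^{2\ell}e^{-B^2\|t\|^2/2}$, and set $\psi_0(x)=\mathbb Ee^{i\langle t,x\rangle}$.

**Step 1: Size of $\psi_0$.** Let $u=x/B$ and let $g$ be standard normal on $H^\perp$. Completing the square gives
$$\psi_0(x)=e^{-\|u\|^2/2}\;\frac{\mathbb E\big[\big(\sum_{j=1}^q(g_j+iu^\perp_j)^2\big)^\ell\big]}{\mathbb E\|g\|^{2\ell}} .$$
The inner sum has modulus at most $\|g\|^2+\|u\|^2$. Also $\mathbb E\|g\|^{2\ell}\ge\ell!$ and $\|u\|^{2\ell}/\ell!\le4^\ell e^{\|u\|^2/4}$. Thus $|\psi_0|\le2\cdot8^\ell e^{-\|u\|^2/4}$. Differentiating the formula multiplies this bound by at most $\|u\|+4\ell$. So, once $B$ is fixed,
$$|\psi_0(x)|+\|\nabla\psi_0(x)\|\le C^de^{-\|x\|^2/(8B^2)}. \tag{7}$$

**Step 2: Mean of $\psi_0$.** The pair $(t^H,\|t^\perp\|)$ has the same law as for a $N(0,B^{-2}I_N)$ vector. Therefore, for $z\in H$,
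$$\Psi(z):=\mathbb E\psi_0(z+\epsilon)=\mathbb E\big[\phi(\xi)\,\Omega_N(\xi\|z\|)\big],\qquad B^2\xi^2\sim\chi^2_N .$$
Lemma 1 gives three facts about the integrand.

- If $\xi\le\sqrt d/16$, it is at least $-2e^{-N/32}$.
- Otherwise it is at least $-1$, and this case has probability $\mathbb P(\chi_N^2>BN/256)\le e^{-N}$.
- If $\|z\|\le1$, it is at least $e^{-d}/4$ on the event $\xi^2\le2d/B$, which has probability at least $1/2$.

Hence
$$\Psi(z)\ge\tfrac18e^{-d}\,1\{\|z\|\le1\}-3e^{-N/32}. \tag{8}$$
Next let $\nu=N/2-1$. Using $|J_\nu|\le1$ and $\mathbb E(B\xi)^{-\nu}=2^{-\nu/2}\Gamma(\nu/2+1)/\Gamma(\nu+1)$,
$$|\Psi(z)|\le\big(\sqrt2B/\|z\|\big)^\nu\,\Gamma(\nu/2+1)\le(b/\|z\|)^\nu. \tag{9}$$

**Step 3: Removing the negative part.** Use (8) for $\|z\|\le2b$ and (9) beyond. For large $B$,
$$\int_H\frac{\Psi^-}{w_a}\le C'b^p4^ae^{-N/32},\qquad \int_H\Psi^+w_a\ge c'e^{-d}2^{-a},$$
where $c',C'$ do not depend on $B$. Recall that $b^2=B^3d$, $a\le2d/\gamma$ and $N=Bd$. We can therefore fix $B$ so that the first bound is at most half the second, for all $d$. Then (9) and $|\Psi|\le1$ also give $\int_H|\Psi|/w_a\le C^d$.

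Define
$$\psi(x)=C_0^d\int_H\psi_0(x-y)\,w_a(y)\,dy,\qquad\text{so that}\qquad \mathbb E\psi(z+\epsilon)=C_0^d\int_H\Psi(y)\,w_a(z-y)\,dy .$$
We have $w_a(z)w_a(y)\le w_a(z-y)\le w_a(z)/w_a(y)$. Both bounds on $\mathbb E\psi(z+\epsilon)$ follow for a large constant $C_0$.

The bound on $|\psi|+\|\nabla\psi\|$ follows from (7), the inequality $w_a(y)\le w_a(x)/w_a(x-y)$, and
$$1/w_a(u)\le e^{a\|u\|/b}\le\exp\{\|u\|^2/(16B^2)+4a^2/N\}.$$

**Step 4: Mean of $w$.** Let $\rho=\|z\|$ and $s\le\rho/2$. If $\|z+\epsilon\|\le s$, then $\|\epsilon\|\ge\rho/2$, and the direction of $\epsilon$ lies in a cap of angular radius $\arcsin(s/\rho)$. This cap has measure at most $(s/\rho)^{d-1}$. Length and direction are independent, so
$$\mathbb P(\|z+\epsilon\|\le s)\le4d\,s^{d-1}\rho^{-d-1}.$$
Integrate against $(d+1)b^{-1}(1+s/b)^{-d-2}ds$, and bound $w$ by $(2b/\rho)^{d+1}$ beyond radius $\rho/2$. This gives $\mathbb Ew(z+\epsilon)\le4b^{d-1}\rho^{-d-1}+(2b/\rho)^{d+1}$. ∎

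## B Analysis of the algorithm: proof of Theorem 1

We work on the event of Lemma 2 and rotate by $O$. The algorithm then uses the true $H$, with $Y_i=\tilde X_i^H$ and $W_i=\tilde X_i^\perp$. Undoing the rotation and the centering costs at most $C\sigma\eta\le C\sigma n^{-1/4}$, which is negligible in all three parts. By Lemma 3, it suffices to bound $\beta(\mathcal Y)$.

### B.1 Pruning

Fix one pure point for each vertex. By Markov's inequality, with probability at least $0.98$, all of them have $\|\epsilon^H\|\le10K\sigma$ and $\|\epsilon^\perp\|\le10\sigma\sqrt{Kd}$. By (5), these points are kept, and their $Y_j$ lie within $C\sigma$ of the vertices.

Every kept point has $\|X_j\|\le C\sqrt d$. So (5) gives $\|\tilde X_j-X_j\|\le\sigma$, and hence $\|\epsilon_j^\perp\|\le s:=21\sigma\sqrt{Kd}$.

The squared length of the $H^\perp$ part of a uniform direction is ${\rm Beta}(q/2,p/2)$. Since $p\ge2$, its density is at most $Cd^{p/2}x^{q/2-1}$. Independence of length and direction gives, for $L>0$,
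$$n\,\mathbb P\big(\|\epsilon^\perp\|\le s,\ \|\epsilon^H\|>Ls\big)\le Cn\,d^{p/2}\min\{1,L^{-2}\}(1+L^2)^{-q/2}.$$
If $d\le\log n$, take $L=C_2n^{1/(q+2)}$. If $d>\log n$, take $L^2=C_2\log n/d$. In the second case, concavity and $q\ge d/K$ give $(1+L^2)^{q/2}\ge(1+C_2)^{\log n/(2K)}$.

In both cases the display is at most $0.01$ for large $C_2$. Thus $\beta(\mathcal Y)\le Ls+C\sigma$. Since $q+2=d-K+3$, this proves (a).

### B.2 Signed count

Put $x_{ij}=(X_i-X_j^H)/\sigma=z_{ij}+\epsilon_i/\sigma$, where $z_{ij}=(r_i-X_j^H)/\sigma\in H$. Let $\tilde x_{ij}$ be the argument used in $Q_j$. After choosing $C_1$, we choose $c_1$ so small that $\tau\le1$.

A candidate $j$ has $\|X_j\|\le4$. So (5) gives
$$\|\tilde x_{ij}-x_{ij}\|\le10\eta b\,(1+\|x_{ij}\|/b).$$
The gradient of $\psi+\tau w$ is at most $C^dw_{d+2}$, and $\eta d\to0$. So replacing $\tilde x_{ij}$ by $x_{ij}$ changes a summand by at most $C^d\eta\,w(x_{ij})$. Since $m\le\sqrt n$, this is at most $\tau w(x_{ij})/2$ for large $C_1$. Hence
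$$\sum_{i\ne j}g_-(x_{ij})\le Q_j\le\sum_{i\ne j}g_+(x_{ij}),\qquad g_-=\psi+\tfrac12\tau w,\quad g_+=\psi+\tfrac32\tau w .$$

By Lemma 4, $|g_\pm|\le Dw$ with $D=C^d$. Let $\lambda=8\log n/m$, and take $C_1$ so large that $\lambda D^2\le\tau/2$. Write $\mathbb E_j$ for expectation given $X_j$. Since $e^u\le1+u+u^2$ for $|u|\le1$, at the argument $x_{ij}$ we have
$$\mathbb E_je^{-\lambda g_-}\le e^{-\lambda\mathbb E_j\psi},\qquad \mathbb E_je^{\lambda g_+}\le e^{\lambda\mathbb E_j(\psi+2\tau w)} .$$
Note that $e^{-\lambda m/4}=n^{-2}$. By Chernoff's bound and a union bound, with probability at least $1-2/n$, every candidate satisfies
$$\sum_{i\ne j}\mathbb E_j\psi(x_{ij})-\frac m4\le Q_j\le\sum_{i\ne j}\mathbb E_j(\psi+2\tau w)(x_{ij})+\frac m4 . \tag{10}$$

With probability at least $1-K4^{-m}$, each vertex has a pure point $j$ with $\|\epsilon_j\|\le2\sigma\sqrt d$. This point is a candidate. By Lemma 4, every term of the left sum in (10) is nonnegative, and $m-1$ terms are at least 1. So $Y_j$ is kept.

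Now suppose ${\rm dist}(X_j^H,S)\ge\sigma bL$, where $L=C_2(n\log n/m^2)^{1/(d+1)}$. Then $\|z_{ij}\|\ge bL$ for all $i$, and Lemma 4 gives
$$Q_j\le C^dn\big(L^{-a}+\tau L^{-d-1}\big)+m/4 .$$
Here $L^a\ge C_2^an^2$ and $n\tau L^{-d-1}=mC_1^d/C_2^{d+1}$. For large $C_2$ we get $Q_j<m/2$, so $Y_j$ is discarded. Thus $\beta(\mathcal Y)\le C\sigma\sqrt d\,L$, which proves (b).

### B.3 Wave rule

**Step 1: Estimation error.** For a fixed $t$ with $\|t\|=T$, let
$$D(t)=\Big|\frac1n\sum_j\big(e^{i\langle t,X_j\rangle}-\phi(T)e^{i\langle t,r_j\rangle}\big)\Big| .$$
Then $\mathbb ED(t)\le n^{-1/2}$. By (5), replacing $X_j$ with $\tilde X_j$ changes $D(t)$ by at most $T\sigma\eta\,n^{-1}\sum_j(1+\|X_j\|)$, whose mean is at most $CT\sigma d^{3/2}/\sqrt n$.

Let $G_T(y)=n^{-1}\sum_jh_T(r_j-y)$. Average these bounds over the frequencies that define $h_T$ and $\hat\phi$, sum over $T\in\mathcal T$, and apply Markov's inequality. With probability at least $0.99$, for all $T\in\mathcal T$,
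$$|\hat\phi(T)-\phi(T)|\le\zeta,\qquad \sup_{y\in H}\Big|\frac1n\sum_jh_T(\tilde X_j-y)-\phi(T)G_T(y)\Big|\le e^\Lambda\zeta,$$
where $\zeta=Cn^{\kappa-1/2}d^{3/2}\le n^{-\kappa}$. So the selected $T$ is at least $T_F$. Since $|G_T|\le e^\Lambda$,
$$\sup_{y\in H}|Q(y)-G_T(y)|\le2e^\Lambda\zeta n^\kappa\le Cn^{-2\kappa}. \tag{11}$$
Also $\Lambda\asymp\log n$, so $\Delta\to0$ by (4) and (6).

**Step 2: The kernel on $H$.** By analytic continuation, $\mathbb Ee^{i\langle\omega,\xi\rangle}=\Omega_K\big((\sum_l\xi_l^2)^{1/2}\big)$ for all $\xi\in\mathbb C^K$. Taking $\xi=(Tz,-i\Lambda)$ gives
$$h_T(z)=\Omega_K\big(\sqrt{T^2\|z\|^2-\Lambda^2}\big),\qquad z\in H .$$
If $\|z\|\ge\Delta$, then $|h_T(z)|\le1$. Otherwise, with $u=\sqrt{\Lambda^2-T^2\|z\|^2}$,
$$h_T(z)=\mathbb E\cosh(u\omega_1)\ge ce^{u/(1+\kappa)}.$$
This is at least $4n/m$ when $u\ge u_0:=(1+\kappa)\log(n/m)+C$.

The condition on $m$ says $\log(n/m)\le\Lambda-4\kappa\log n$, so $u_0\le\Lambda-3\kappa\log n$. Put $\delta=u_0^2/(T\Lambda)$. Then $u\ge u_0$ whenever $\|z\|\le\Delta-\delta$. Since $h_T\ge-1$ on $H$,
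$$G_T(y)\le1\ \text{ if }{\rm dist}(y,S)\ge\Delta,\qquad G_T(y)\ge3\ \text{ if }\min_k\|y-v_k\|\le\Delta-\delta . \tag{12}$$

**Step 3: Geometry.** The mesh $1/(T\Lambda)$ is at most $\min\{\delta,\Delta-\delta\}$. By (11) and (12), the support function of the accepted net points exceeds that of $S$ by an amount in $[\Delta-3\delta,\Delta]$, in every unit direction.

After the facets are moved inward by $\Delta$, the polytope therefore lies in $S$. It also contains every point of $S$ at distance at least $3\delta$ from the relative boundary of $S$.

By Lemma 3, the maximum of the $k$th barycentric coordinate over this polytope is at least $1-C\delta$. The maximum is attained at a vertex of the polytope, and that vertex is within $C\delta$ of $v_k$. Hence
$$\beta(\mathcal Y)\le C\delta\le C\log^2(n/m)/(T_F\log n),$$
which proves (c). ∎

## C Proof of the remaining theorems

All lower bounds start from a regular simplex $S$ of circumradius $1/2$, centered at the origin and spanning $H$. Fix $\lfloor n/(2K)\rfloor$ points at each vertex. These points alone ensure the eigenvalue condition in $\Theta(m)$. The other $n_0\ge n/2$ points are *free*.

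If $-z$ lies in the tangent cone of $S$ at $v_1$, the simplex with vertices $v_1+z,v_2,\dots,v_K$ contains $S$. For small $z$, an estimator with error less than $\|z\|/2$ distinguishes the two simplices. So if priors on the two have data laws within total variation distance $1/4$, every estimator has error at least $\|z\|/2$ with probability at least $3/8$ under one of them.

### C.1 Many pure points

**Lemma C.1.** Let $M=\lceil2\log n\rceil$ and $m\to\infty$. Suppose $F$ has a density $f$ whose $M$th directional derivatives satisfy $\|\partial^Mf\|_1\le T_*^M$, where $M/T_*\to0$. Then, even with $F$ known, the minimax error is at least $c\log^2(n/m)/(T_*\log n)$.

*Proof.* Put
$$\alpha=3m/n\le\tfrac12,\qquad A=\frac M{e^2T_*},\qquad \delta=\frac{A\log^2(1/\alpha)}{4M^2}\le A .$$
Let $x_1,\dots,x_M$ be the extremal points of the Chebyshev polynomial of degree $M-1$ on $[0,A]$. Let $l_j$ be the Lagrange weights that extrapolate from these points to $-\delta$. They sum to 1 and alternate in sign, so
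$$\sum_j|l_j|=\cosh\big((M-1)\,{\rm arccosh}(1+2\delta/A)\big)\le e^{2M\sqrt{\delta/A}}=1/\alpha .$$

Let $G_0$ put mass $\alpha l_j^+$ at $x_j$. Let $G_1$ put mass $\alpha l_j^-$ at $x_j$ and mass $\alpha$ at $-\delta$. The two total masses are equal and at most 1, and we put the remainder of each at 0. Then $G_0$ and $G_1$ have the same moments up to order $M-1$.

Let $u$ be the unit vector from $v_1$ toward the center. Draw the free points independently as $v_1+xu$, with $x\sim G_0$ or $x\sim G_1$. Under $G_1$, the new vertex $v_1-\delta u$ receives at least $m$ points with probability $1-o(1)$.

For $|x|\le A$, the Taylor remainder of order $M$ of $f(\cdot-xu)$ has $L^1$ norm at most
$$(AT_*)^M/M!\le e^{-M}\le n^{-2}.$$
So the two data laws are within total variation distance $1/n$. Since $\log(1/\alpha)\asymp\log(n/m)$, the claim follows. ∎

We apply the lemma to two laws in $\mathcal F(\sigma)$.

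- For Gaussian noise, the $L^2$ norm of the Hermite polynomial gives $\|\partial^Mf\|_1\le\sqrt{M!}/\sigma^M$. So we may take $T_*=\sqrt M/\sigma$.
- Let $Z\in\mathbb R^d$ have independent coordinates with density proportional to $(\sin x/x)^4$. Each has variance $3/4$ and a characteristic function supported in $[-4,4]$. Let $\epsilon$ be $\sigma Z$ multiplied by an independent Haar orthogonal matrix. Its characteristic function vanishes outside the ball of radius $4\sqrt d/\sigma$. By Bernstein's inequality in $L^1$, we may take $T_*=4\sqrt d/\sigma$.

Use the first law when $d>\log n$ and the second otherwise. The minimax error is nonincreasing in $m$, so the case $m=\lceil n^{3/4}\rceil$ covers all smaller $m$. For every $m$, we obtain
$$\mathcal R\ge c\sigma\frac{\log^2(n/m)}{\sqrt{d_*}\log n},\qquad \mathcal R^G\ge c\sigma\frac{\log^2(n/m)}{\log^{3/2}n}. \tag{13}$$

### C.2 Few pure points

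Consider the first two regimes of (2). If $d>c_3\log n$ for a constant $c_3$, then $\rho_n\asymp\sqrt{\log n}$ and (13) gives the lower bound. So let $d\le c_3\log n$, with $c_3$ to be chosen.

**The noise.** Measure lengths in units of $\sigma\sqrt{d/6}$, and let $L\ge2$. Take
$$f=(1-2L^{-2})f_0+g,\qquad g=L^{-2}(f_1+f_2).$$
Here $f_0$ is uniform on the unit ball, $f_1$ is uniform on the shell $L-1\le\|x\|\le L+1$, and $f_2$ is the $N(0,L^2I_d/d)$ density. The second moment is at most 6, so this law is in $\mathcal F(\sigma)$.

**The priors.** Choose $J\ge cL^{K-2}$ points $z\in H$ with $\|z\|=L$, with $-z$ in the tangent cone at $v_1$, and with mutual distances greater than 2. Under the null, all free points are at $v_1$. Under the alternative, choose one $z$ and an $m$-subset $\mathcal I$ of the free points uniformly, and move those points to $v_1+z$.

**The second moment.** A subscript $z$ denotes translation by $z$. Let $I(z,z')=\int f_zf_{z'}/f$. The unit ball has volume $\varpi\in[(2\pi/d)^{d/2},(2\pi e/d)^{d/2}]$. The shell has volume $\varpi_L$, with $L^{d-1}\le\varpi_L/\varpi\le2d(2L)^{d-1}$.

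The unit balls around the points $z$ are disjoint and lie in the shell, where $f\ge L^{-2}/\varpi_L$. Therefore
$$\int\frac{f_{0,z}^2}f\le\frac{L^2\varpi_L}\varpi\le C^dL^{d+1},\qquad \int\frac{f_{0,z}\,g_{z'}}f\le1+\varpi_L\max f_2\le C^d .$$
Next, $f\ge L^{-2}f_2$, and $f_{1,z}$ is supported in $\|x\|\le3L$. Therefore
$$\int\frac{g_z^2}f\le\frac2{L^2}\int\frac{f_{1,z}^2+f_{2,z}^2}{f_2}\le\frac2{L^2}\big(Le^{9d/2}+e^d\big)\le C^d .$$
Together with Cauchy–Schwarz for $\int g_zg_{z'}/f$, these bounds give $I(z,z)\le C^dL^{d+1}$, and $I(z,z')\le C^d$ for $z\ne z'$.

For independent uniform $m$-subsets and $x\ge1$,
$$\mathbb E\,x^{|\mathcal I\cap\mathcal I'|}\le\sum_j\binom mj(x-1)^j(m/n_0)^j\le(1+xm/n_0)^m. \tag{14}$$
So the second moment of the likelihood ratio under the null is
$$\mathbb E\,I(z,z')^{|\mathcal I\cap\mathcal I'|}\le\exp(C^dm^2/n)+J^{-1}\big(1+C^dL^{d+1}m/n\big)^m .$$
The first term tends to 1 when $c_3$ is small. We bound the second in each regime.

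- If $m=1$, take $L=c_2n^{1/(d-K+3)}$. The term is at most $J^{-1}+C^dc_2^{d-K+3}$, and $d-K+3\ge d/K$.
- If $n^\gamma\le m\le n^{1/2-\gamma}$, take $L=c_2(n\log n/m^2)^{1/(d+1)}$, with $C^dc_2^{d+1}\le\gamma/(d+1)$ for all $d$. Since $J\ge cc_2n^{2\gamma/(d+1)}$, the term is at most $n^{-\gamma/(d+1)}/(cc_2)$.

Choose $c_2$ small and then $c_3$ small. In both regimes, $L\ge2$ and the second moment is at most $5/4$. The total variation distance is then at most $1/4$. In the original units, the vertex has moved by $\sigma L\sqrt{d/6}\asymp\sigma\rho_n=o(1)$. Hence $\mathcal R\ge c\sigma\rho_n$.

### C.3 Proofs of Theorem 2, Corollary 1 and Remark 3

*Theorem 2.* Sections C.1 and C.2 give the lower bounds. Theorem 1 and (6) give the upper bounds, except in two cases:

- the second regime with $d>c_1\log n$;
- the third regime with $m<d^{3/2}n^{1/2+\gamma/2}$, which forces $d>n^{\gamma/3}$ and $m\le n^{37/40}$.

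In both cases $\rho_n\asymp\sqrt{\log n}$, and Theorem 1(a) gives this order.

*Corollary 1.* The lower bounds are in (13). If $d\gtrsim\log n$, the upper bound on $\mathcal R$, and hence on $\mathcal R^G$, follows from Theorem 1(a) for $m\le n^{3/4}$ and from Theorem 2 for larger $m$.

Now let $d\le\log n$ and let the noise be Gaussian. For $m\ge n^{3/4}$, use Theorem 1(c) with $T_F\asymp\sqrt{\log n}/\sigma$. For smaller $m$, use Section B.1 and the bound $\max_j\|\epsilon_j^H\|\le C\sigma\sqrt{\log n}$, which holds with probability $1-o(1)$. Comparing with (13) gives $\mathcal R/\mathcal R^G\ge c\sqrt{\log n/d}$.

*Remark 3.* The Gaussian case follows as above. Student noise is $\sigma\sqrt{(\nu-2)/U}\,Z$, with independent $U\sim\chi^2_\nu$ and $Z\sim N(0,I_d)$. Here constants may depend on $\nu$. Restricting to $U\ge\sigma t$ gives $\phi(t)\ge e^{-C\sigma t}$, so $T_F\ge c\log n/\sigma$. Conditioning on $U$ gives
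$$\|\partial^Mf\|_1\le(C/\sigma)^M\sqrt{M!}\;\mathbb EU^{M/2}\le(CM/\sigma)^M .$$
So the bounds in Theorem 1(c) and Lemma C.1 match. ∎

### C.4 Proof of Theorem 3

In units of $\sigma/\sqrt2$, take
$$F=(1-L^{-2})N(0,I_d)+L^{-2}N(0,L^2I_d),\qquad L\ge2 .$$
This law is in $\mathcal F(\sigma)$. Its projection onto $H$ has a density $f$ that does not depend on $d$. Use the priors of Section C.2 with a single $z$ of length $L$.

Let $\varphi_s$ be the $N(0,s^2I_p)$ density. Since $f\ge L^{-2}\varphi_L$ and $\|x\|^2/(2L^2)\le1+\|x-z\|^2/4$,
$$\int\frac{f_z^2}f\le2L^2\int\frac{\varphi_{1,z}^2}{\varphi_L}+\frac2{L^2}\int\frac{\varphi_{L,z}^2}{\varphi_L}\le CL^{p+2}=CL^{K+1}.$$
By (14), the likelihood ratio of the projected data has second moment at most $\exp(CL^{K+1}m^2/n)$. This is at most $5/4$ for $L=c(n/m^2)^{1/(K+1)}$, and the claim follows. ∎
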